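# The worst-case rate of a self-adaptive hybrid inertial algorithm for split feasibility problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owolabi, Taiwo, Jolaoso and Mewomo proposed a self-adaptive hybrid inertial algorithm for a split feasibility problem with a fixed point constraint in $p$-uniformly convex and uniformly smooth Banach spaces. We ask how many iterations it needs, in the worst case, to reach a residual $\varepsilon$. In an infinite-dimensional space $L^s$, $1<s<\infty$, with $p=\max\{s,2\}$, the exact order is $\varepsilon^{-2\max\{s,\,s/(s-1)\}}$ for all inertial parameters in $[0,1]$. In general, the order is at least $\varepsilon^{-p\sigma}$ if $\ell_\sigma$, $\sigma\ge2$, is finitely representable in the dual space. It is at most $\varepsilon^{-p\sigma}$ if the dual is $\sigma$-uniformly convex, provided that there is no inertia or that the Bregman distance is symmetric up to a constant factor. Under the same proviso, translating one half-space of the algorithm by a computable amount lowers the order to at most $\varepsilon^{-p}$.

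*Keywords:* split feasibility problem, hybrid method, inertial method, Bregman distance, iteration complexity, finite representability.

*2020 MSC:* 47J25, 47H09, 46B07, 90C60.

## 1. Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $C\subset E_1$ and $Q\subset E_2$ be non-empty, closed and convex. The Split Feasibility Problem (SFP) of Censor and Elfving [4] asks for $x\in C$ with $Ax\in Q$. In Hilbert spaces, the standard method is Byrne's CQ algorithm [3],

$$x_{n+1}=P_C\big(x_n-\mu A^*(I-P_Q)Ax_n\big). \tag{1.1}$$

López et al. [9] replaced $\mu$ by a self-adaptive step size, and Schöpfer, Schuster and Louis [16] extended (1.1) to Banach spaces.

Strong convergence can be enforced by the hybrid method, which projects the starting point onto the intersection of two half-spaces at each step. This goes back to Haugazeau [8]. Matsushita and Takahashi [11] gave a version for relatively nonexpansive mappings in Banach spaces. Owolabi et al. [14] combined the hybrid method with a self-adaptive step size and an inertial term, intended as an acceleration, to solve the problem

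$$\text{find } x\in C\cap F(T)\ \text{ such that }\ Ax\in B^{-1}(0). \tag{1.2}$$

Here $B$ is maximal monotone and $T$ is Bregman weak relatively nonexpansive. Their paper compares iteration counts numerically but contains no rate of convergence.

The closest quantitative results that we know of concern Haugazeau's method in the Euclidean norm. Pang [15] gave an example with objective error of order $1/n$ and showed that convergence can be arbitrarily slow without regularity. Combettes and Pokutta [5] proved a rate under a Slater condition. These results do not cover the method of [14], which extrapolates in the dual space and condenses three successive operations into one half-space.

Motivated by this, we ask how the worst-case speed of that method depends on the space, and whether inertia improves it. The answer involves the smoothness of $E_1$ as well as its convexity (Theorems 3.4 and 3.5). In infinite-dimensional $L^s$, with $p=\max\{s,2\}$ and any inertial parameters in $[0,1]$, the number of iterations needed to reach a normalized residual $\varepsilon$ is as follows.

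| | $1<s\le 2$ | $2\le s<\infty$ |
|---|---|---|
| Algorithm of [14], exact order | $\varepsilon^{-2s/(s-1)}$ | $\varepsilon^{-2s}$ |
| Algorithm 3.2 below, upper bound | $\varepsilon^{-2}$ | $\varepsilon^{-s}$ |

Part of the loss remains without the mapping $T$. For the classical SFP with $C=E_1=\ell_p^2$, $p\ge2$, the algorithm of [14] has exact order $\varepsilon^{-(2p-2)}$ when the worst case is also taken over $E_2$ (Example 4.1).

Our main lower bound builds the trajectory first and the problem afterwards, in the manner of Nemirovski and Yudin [13]. Dvoretzky's theorem was used for lower complexity bounds, in a different setting, by Guzmán and Nemirovski [7].

## 2. Preliminaries

Throughout, $p\ge2$, $1/p+1/q=1$, and $E_1,E_2$ are $p$-uniformly convex and uniformly smooth. We write $J$ and $J_2$ for their duality mappings with exponent $p$, that is, the derivatives of $\frac1p\|\cdot\|^p$. The derivative of $\Phi=\frac1q\|\cdot\|^q$ on $E_1^*$ is $J^{-1}$. The Bregman distance is

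$$\Delta(x,y)=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|y\|^p=\Phi(Jy)-\Phi(Jx)-\langle Jy-Jx,x\rangle .$$

Both orders of the arguments occur in [14]. We use the one for which its sets $C_n$ are half-spaces. We have

$$\Delta(x,z)=\Delta(x,y)+\Delta(y,z)+\langle Jy-Jz,x-y\rangle . \tag{2.1}$$

The Bregman projection $v=\Pi_Cz$ minimizes $\Delta(\cdot,z)$ over $C$. It is characterized by $v\in C$ and $\langle Jv-Jz,u-v\rangle\ge0$ for all $u\in C$. Hence

$$\Delta(u,v)+\Delta(v,z)\le\Delta(u,z),\qquad u\in C. \tag{2.2}$$

**Lemma 2.1** ([17, 18]). *There are constants $c,D_q>0$ such that, with $K=D_q/q$,*

$$c\|x-y\|^p\le\Delta(x,y)\le K\|Jx-Jy\|^q,\qquad x,y\in E_1. \tag{2.3}$$

*If $E_1^*$ is $\sigma$-uniformly convex, $\sigma\ge 2$, then for each $M>0$ there is $c_M$ such that*

$$\|Jx-Jy\|^\sigma\le c_M\,\Delta(x,y),\qquad \|x\|,\|y\|\le M. \tag{2.4}$$

We fix any $K$ for which (2.3) holds, not necessarily the smallest.

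For a maximal monotone $B:E_2\to2^{E_2^*}$ and $r>0$, the metric resolvent $Q_r^B$ is defined by $J_2(y-Q_r^By)\in rB(Q_r^By)$. By monotonicity,

$$\langle J_2(y-Q_r^By),\,y-y^*\rangle\ge\|y-Q_r^By\|^p,\qquad y^*\in B^{-1}(0). \tag{2.5}$$

If $B=\partial i_Q$, then $Q_r^B$ is the metric projection $P_Q$.

**Definition 2.2.** A mapping $T:C\to C$ with $F(T)\neq\emptyset$ is *Bregman quasi-nonexpansive* if $\Delta(x^*,Tx)\le\Delta(x^*,x)$ for all $x^*\in F(T)$ and $x\in C$. It is *Bregman relatively nonexpansive* if, in addition, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $x\in F(T)$.

The class used in [14] lies between these two. Our upper bounds hold for the larger class, and our examples belong to the smaller one.

**Definition 2.3.** We call $\Delta$ *quasi-symmetric* if there is $\kappa$ with $\Delta(x,y)\le\kappa\Delta(y,x)$ for all $x,y$.

This says that the symmetry coefficient of [1] is positive. The next lemma is of a type known from the theory of the Monge–Ampère equation [6].

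**Lemma 2.4.** *Let $\Delta$ be quasi-symmetric. If $Jw=Jx+\theta(Jx-Jy)$ with $\theta\in[0,1]$, then for every $z$,*

$$\Delta(z,w)\le c\,\big(\Delta(z,x)+\Delta(x,y)\big),$$

*where $c$ depends only on $\kappa$.*

**Proof.** Put $G_\xi(a)=\Phi(\xi+a)-\Phi(\xi)-\langle a,J^{-1}\xi\rangle$. This function of $a$ is convex and non-negative, and it vanishes at $0$. For $h(t)=G_\xi(ta)$, quasi-symmetry gives

$$th'(t)-h(t)=G_{\xi+ta}(-ta)\le\kappa h(t).$$

Thus $G_\xi(2a)\le2^{1+\kappa}G_\xi(a)$. By (2.1) and the monotonicity of $J^{-1}$,

$$G_\xi(-a)\le G_{\xi+a}(-2a)\le2^{1+\kappa}G_{\xi+a}(-a)\le\kappa2^{1+\kappa}G_\xi(a).$$

Now let $G=G_{Jx}$, $a=Jw-Jx$ and $b=Jz-Jx$. By convexity and these two estimates,

$$\begin{aligned}
\Delta(z,w)&=G(a)-G(b)+\langle b-a,G'(b)\rangle\le G(a)+G(2b-a)\\
&\le G(a)+\tfrac12G(4b)+\tfrac12G(-2a)\le c\,\big(G(a)+G(b)\big).
\end{aligned}$$

Finally, $G(b)=\Delta(x,z)\le\kappa\Delta(z,x)$ and $G(a)\le G(Jx-Jy)\le c\,\Delta(x,y)$. □

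**Lemma 2.5.** *If $E_1=L^s$, $1<s<\infty$, then $\Delta$ is quasi-symmetric.*

**Proof.** For unit vectors $x,y$ and $a,b>0$,

$$\Delta(ax,by)=\Big[\frac{a^p}p-ab^{p-1}+\frac{b^p}q\Big]+ab^{p-1}\big(1-\langle Jy,x\rangle\big).$$

If $a/b\notin[\frac12,2]$, this is comparable to $\max\{a,b\}^p$. Otherwise the bracket is comparable to $(a+b)^{p-2}(a-b)^2$, and $ab^{p-1}$ is comparable to $(a+b)^p$. Moreover,

$$1-\langle Jy,x\rangle=\int\Big(\frac{|x|^s}{s}-|y|^{s-2}yx+\frac{s-1}{s}|y|^s\Big)\asymp\int(|x|+|y|)^{s-2}|x-y|^2,$$

by homogeneity and Taylor's formula for the scalar integrand. All the comparison quantities are symmetric. The case $ab=0$ follows by continuity. □

Recall that $\ell_\sigma$ is *finitely representable* in a space $X$ if, for all $d\in\mathbb N$ and $\eta>0$, there are $f_1,\dots,f_d\in X$ with

$$\|\lambda\|_\sigma\le\Big\|\sum_i\lambda_if_i\Big\|\le(1+\eta)\|\lambda\|_\sigma,\qquad\lambda\in\mathbb R^d. \tag{2.6}$$

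**Lemma 2.6** (Dvoretzky; see [12]). *The space $\ell_2$ is finitely representable in every infinite-dimensional Banach space.*

## 3. Main results

Assume that $A\ne0$, that $T:C\to C$ is Bregman quasi-nonexpansive, and that the solution set $\Gamma$ of (1.2) is non-empty. Fix $\alpha\in(0,\frac12]$, and let $\alpha_n\in[\alpha,1-\alpha]$, $\theta_n\in[0,1]$ and $r_n>0$.

**Algorithm 3.1** ([14]). *Given $x_0,x_1\in C$, compute for $n\ge1$*

$$\begin{cases}
w_n=J^{-1}\big(Jx_n+\theta_n(Jx_n-Jx_{n-1})\big),\\
e_n=Aw_n-Q^B_{r_n}Aw_n,\qquad a_n=\mu_nA^*J_2e_n,\\
z_n=J^{-1}(Jw_n-a_n),\qquad v_n=\Pi_Cz_n,\\
u_n=J^{-1}\big(\alpha_nJv_n+(1-\alpha_n)JTv_n\big),\\
C_n=\{u:\Delta(u,u_n)\le\Delta(u,w_n)\},\\
H_n=\{u:\langle Jx_n-Jx_1,u-x_n\rangle\ge0\},\\
x_{n+1}=\Pi_{C_n\cap H_n}x_1,
\end{cases}$$

*where $\mu_n^{q-1}=\|e_n\|^p/(K\|A^*J_2e_n\|^q)$ if $e_n\ne0$, and $a_n=0$ otherwise.*

**Algorithm 3.2.** *Proceed as in Algorithm 3.1, but use*

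$$C_n=\{u:\Delta(u,u_n)+\Lambda_n\le\Delta(u,w_n)\},$$

*where*

$$\Lambda_n=\big[K\|a_n\|^q-\Delta(w_n,z_n)\big]+\Delta(v_n,z_n)+\alpha_n\Delta(u_n,v_n)+(1-\alpha_n)\Delta(u_n,Tv_n).$$

The bracket is non-negative by (2.3). Computing $\Lambda_n$ requires no further evaluation of $A$, $T$, $\Pi_C$ or the resolvent. Correction terms in hybrid half-spaces are a familiar device; see, for instance, [10].

We measure progress by the residual

$$R_n=\max\big\{\|e_n\|/\|A\|,\ \|w_n-v_n\|,\ \|v_n-Tv_n\|\big\},$$

which vanishes exactly when $w_n\in\Gamma$. The size of the problem is

$$\rho=\max\{\|x_0\|,\|x_1\|,\operatorname{dist}(0,\Gamma)\}.$$

In this section, $c$ denotes positive constants that depend only on $E_1,p,K,\alpha$ and, where it occurs, $\sigma$.

**Lemma 3.3.** *Both algorithms are well defined, and $\Gamma\subset C_n\cap H_n$. For $x^*\in\Gamma$,*

$$\Delta(x^*,u_n)+\Lambda_n\le\Delta(x^*,w_n), \tag{3.1}$$

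$$\sum_{j=1}^{n}\Delta(x_{j+1},x_j)\le\Delta(x_{n+1},x_1)\le\Delta(x^*,x_1), \tag{3.2}$$

$$R_n^p\le c\,\big(\Lambda_n+\|w_n-u_n\|^p\big). \tag{3.3}$$

**Proof.** Suppose that $e_n\ne0$. By (2.5), $\langle A^*J_2e_n,w_n-x^*\rangle\ge\|e_n\|^p$, so $\mu_n$ is defined. Since $\mu_n\|e_n\|^p=K\|a_n\|^q$ and $\|a_n\|\le\mu_n\|A\|\|e_n\|^{p-1}$, we get

$$\langle a_n,w_n-x^*\rangle\ge K\|a_n\|^q,\qquad \|e_n\|\le K\|A\|\|a_n\|^{q-1}. \tag{3.4}$$

These inequalities are trivial if $e_n=0$. By (2.1) and (2.2),

$$\Delta(x^*,v_n)+\Delta(v_n,z_n)\le\Delta(x^*,z_n)\le\Delta(x^*,w_n)+\Delta(w_n,z_n)-K\|a_n\|^q.$$

The expression $\alpha_n\Delta(y,v_n)+(1-\alpha_n)\Delta(y,Tv_n)-\Delta(y,u_n)$ does not depend on $y$. Equating its values at $x^*$ and at $u_n$, and using $\Delta(x^*,Tv_n)\le\Delta(x^*,v_n)$, we obtain (3.1).

Thus $\Gamma\subset C_n$. Both $C_n$ and $H_n$ are defined by affine inequalities, and $H_1=E_1$. If $\Gamma\subset H_n$, then $x_{n+1}$ exists, and the characterization of the projection gives $\Gamma\subset H_{n+1}$. Since $x_{j+1}\in H_j$, (2.1) yields

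$$\Delta(x_{j+1},x_j)\le\Delta(x_{j+1},x_1)-\Delta(x_j,x_1).$$

Summing, and using the minimality of $x_{n+1}$, proves (3.2).

By (2.3), each of $\|v_n-z_n\|$, $\|u_n-v_n\|$ and $\|u_n-Tv_n\|$ is at most $c\Lambda_n^{1/p}$. This bounds the last two entries of $R_n$. Also,

$$K\|a_n\|^q\le\Lambda_n+\Delta(w_n,z_n)\le\Lambda_n+\langle a_n,w_n-z_n\rangle\le\Lambda_n+\|a_n\|\big(\|w_n-u_n\|+c\Lambda_n^{1/p}\big).$$

Young's inequality gives $\|a_n\|^q\le c(\Lambda_n+\|w_n-u_n\|^p)$, and (3.4) bounds the first entry. □

Estimate (3.2) is standard for hybrid and level methods [11, 2]. The proof of (3.3) needs no slack in the step size. This matters because the strict inequality (3.17) used in [14] is not satisfied by the step size prescribed there.

**Theorem 3.4.** *Suppose that $\theta_n\equiv0$ or that $\Delta$ is quasi-symmetric.*

1. *If $E_1^*$ is $\sigma$-uniformly convex, then Algorithm 3.1 satisfies $\sum_nR_n^{p\sigma}\le c\rho^{p\sigma}$.*
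2. *If, moreover, $C=E_1$ and $T=I$, then $\sum_nR_n^{(p-1)\sigma}\le c\rho^{(p-1)\sigma}$.*
3. *Algorithm 3.2 satisfies $\sum_nR_n^{p}\le c\rho^{p}$.*

*Consequently, $\min_{n\le N}R_n\le c\rho N^{-1/m}$, with $m=p\sigma$, $(p-1)\sigma$ and $p$, respectively.*

**Proof.** Both algorithms commute with dilations of $E_1$, so we may take $\rho=1$. Choose $x^*\in\Gamma$ with $\|x^*\|\le2$. By (3.1), (3.2) and (2.3), the points $x_n,w_n,u_n$ have norm at most $c$.

Put $\tau_n=\Delta(x_{n+1},w_n)$. By (3.2), together with Lemma 2.4 if there is inertia,

$$\sum_n\tau_n\le c. \tag{3.5}$$

Since $x_{n+1}\in C_n$, we have $\Delta(x_{n+1},u_n)\le\tau_n$. Hence $\|w_n-u_n\|^p\le c\tau_n$.

(1) In the same way, (2.4) gives $\|Jw_n-Ju_n\|^\sigma\le c\tau_n$. By (3.1) and (2.1),

$$\Lambda_n\le\langle Jw_n-Ju_n,w_n-x^*\rangle\le c\tau_n^{1/\sigma}.$$

As $\tau_n\le c$, (3.3) gives $R_n^{p\sigma}\le c\tau_n$.

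(2) Here $u_n=v_n=z_n$, so $\|a_n\|^\sigma\le c\tau_n$. By (3.4) and (2.3), $R_n\le c\|a_n\|^{1/(p-1)}$. Hence $R_n^{(p-1)\sigma}\le c\tau_n$.

(3) Now $x_{n+1}\in C_n$ also gives $\Lambda_n\le\tau_n$. Hence $R_n^p\le c\tau_n$ by (3.3).

In each case, (3.5) completes the proof. □

We now prove the matching lower bound for Algorithm 3.1.

**Theorem 3.5.** *Let $2\le\sigma<\infty$, and suppose that $\ell_\sigma$ is finitely representable in $E_1^*$. For every $N$ and all $\theta_n,\alpha_n,r_n$ as above, there are a problem (1.2) and starting points $x_0=x_1\neq0$ for which Algorithm 3.1 satisfies*

$$R_n\ge\|e_n\|/\|A\|\ge c\rho N^{-1/(p\sigma)},\qquad1\le n\le N.$$

*One can take $C=E_1$, $E_2=\mathbb R$, $B=\partial i_Q$ with $Q$ a single point, and $T$ continuous and Bregman relatively nonexpansive, with relatively compact range.*

**Proof.** *Step 1: the points $x_n$.* Let $k_n=\lceil2^{1-n}N\rceil$ for $1\le n\le N$, and let $k_0=0$. Then $k_{n-1}\le2k_n$ and $d=\sum_n k_n\le3N$. Split $\{1,\dots,d\}$ into blocks $S_1,\dots,S_N$ with $|S_n|=k_n$. Put $S_0=\emptyset$ and $I_n=\bigcup_{j<n}S_j$.

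Take $f_1,\dots,f_d\in E_1^*$ as in (2.6), with $\eta$ small. Let $\xi_0=\xi_1=N^{-1/\sigma}\sum_if_i$, so that $\|\xi_1\|\le2$. For $n\le N+1$, let $\xi_n$ be the element of least norm in $\xi_1+\operatorname{span}\{f_i:i\in I_n\}$, and let $x_n=J^{-1}\xi_n$. Minimality gives

$$\langle f_i,x_n\rangle=0,\qquad i\in I_n. \tag{3.6}$$

Define $w_n$ from these points as in the algorithm. Then $\|Jw_n\|\le6$.

Fix $c_0\in(0,1)$ with $\sigma2^\sigma c_0+3c_0^\sigma\le\frac12$, and put

$$\beta_n=(k_n/N)^{1/\sigma},\qquad\epsilon_n=c_0\beta_n,\qquad\pi_n=\xi_{n+1}-\xi_n+\epsilon_n(\xi_n-\xi_1).$$

By (2.6), the Hahn–Banach theorem and reflexivity, there is $b\in E_1$ with $\|b\|\le3$ and $\langle f_i,b\rangle=-N^{1/\sigma-1}$ for all $i$.

We claim that, if $\eta$ is small enough, then $w_1,\dots,w_N$ are distinct and

$$\|Jw_n+\pi_n\|<\|Jw_n\|,\qquad\|\pi_n\|<2\beta_n,\qquad\langle\pi_n,b\rangle>c_0\beta_n. \tag{3.7}$$

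The coefficient vector $\lambda$ of $\xi_n$ equals $N^{-1/\sigma}$ outside $I_n$, and minimality gives $\|\lambda\|_\sigma\le(1+\eta)\|\lambda\mathbf 1_{I_n^c}\|_\sigma$. So its entries in $I_n$ tend to $0$ as $\eta\to0$. Therefore the coefficient vectors of $N^{1/\sigma}Jw_n$ and $N^{1/\sigma}\pi_n$ approach

$$\mathbf 1_{I_n^c}-\theta_n\mathbf 1_{S_{n-1}}\qquad\text{and}\qquad-\mathbf 1_{S_n}-\epsilon_n\mathbf 1_{I_n},$$

uniformly in $\theta_n\in[0,1]$. For indices $n<n'$, the vectors on the left differ by at least $1$ on $S_n$. This gives distinctness. The limit of $N(\|Jw_n+\pi_n\|^\sigma-\|Jw_n\|^\sigma)$ is

$$-k_n+k_{n-1}\big((\theta_n+\epsilon_n)^\sigma-\theta_n^\sigma\big)+|I_{n-1}|\epsilon_n^\sigma\le k_n\big(-1+\sigma2^\sigma c_0+3c_0^\sigma\big)\le-\tfrac12.$$

The limit of $\|\pi_n\|^\sigma$ is $(k_n+|I_n|\epsilon_n^\sigma)/N\le\frac32\beta_n^\sigma$. The limit of $\langle\pi_n,b\rangle$ is $(k_n+\epsilon_n|I_n|)/N$. This exceeds $\epsilon_n$, because $k_1=N$ and $|I_n|\ge N$ for $n\ge2$. The claim follows, and we fix such an $\eta$.

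*Step 2: the half-spaces.* By (3.7), there is $\gamma_n>1$ with $\|Jw_n+\gamma_n\pi_n\|=\|Jw_n\|$. Put $\nu_n=\gamma_n\pi_n$ and $u_n=J^{-1}(Jw_n+\nu_n)$. Then $\|\nu_n\|\le12$ and

$$\langle\nu_n,b\rangle\ge\tfrac{c_0}{2}\max\{\|\nu_n\|,N^{-1/\sigma}\}. \tag{3.8}$$

Since $\|u_n\|=\|w_n\|$ and (3.6) holds, the sets that Algorithm 3.1 associates with these points are

$$C_n=\{u:\langle\pi_n,u\rangle\ge0\},\qquad H_n=\{u:\langle\xi_n-\xi_1,u\rangle\ge0\}.$$

Both functionals vanish at $x_{n+1}$ by (3.6), and

$$Jx_{n+1}-Jx_1=\pi_n+(1-\epsilon_n)(\xi_n-\xi_1).$$

Hence $\langle Jx_{n+1}-Jx_1,u-x_{n+1}\rangle\ge0$ on $C_n\cap H_n$. That is, $x_{n+1}=\Pi_{C_n\cap H_n}x_1$. It remains to find a problem for which the algorithm produces $u_n$ from $w_n$.

*Step 3: the operator $A$.* Put $y_n=J^{-1}\big(Jw_n+\nu_n/(1-\alpha_n)\big)$. As $E_1$ is infinite-dimensional, some $g\in E_1^*$ of norm one vanishes at $b$ and at $w_n,y_n$ for all $n\le N$. Let

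$$\delta=N^{-1/(p\sigma)},\qquad Ax=\langle g,x\rangle,\qquad Q=\{\delta\},\qquad x^*=Lb+\delta J^{-1}g,$$

with $L\ge1$ to be chosen. Then $\|A\|=1$ and $Ax^*=\delta$. At $w_n$, the algorithm computes $e_n=-\delta$ and

$$Jv_n=Jw_n+mg,\qquad m=(\delta/K)^{p-1}.$$

It therefore produces $u_n$ provided that $Tv_n=t_n$, where

$$Jt_n=Jy_n-\frac{\alpha_nm}{1-\alpha_n}\,g=Jv_n+\frac{\nu_n-mg}{1-\alpha_n}.$$

Since $\langle g,w_n\rangle=0$, convexity gives $\Phi(Jv_n)\ge\Phi(Jw_n)$. Since $\langle g,y_n\rangle=0$, (2.3) gives

$$\Phi(Jt_n)\le\Phi(Jy_n)+cm^q\le\Phi(Jw_n)+c\|\nu_n\|+c\delta^p.$$

Also, $\langle\nu_n-mg,x^*\rangle\ge L\langle\nu_n,b\rangle-\|\nu_n\|-m\delta$, and $m\delta=K^{1-p}\delta^p$. Hence

$$\begin{aligned}
\Delta(x^*,t_n)-\Delta(x^*,v_n)&=\Phi(Jt_n)-\Phi(Jv_n)-\langle Jt_n-Jv_n,x^*\rangle\\
&\le c\big(\|\nu_n\|+N^{-1/\sigma}\big)-L\langle\nu_n,b\rangle .
\end{aligned}$$

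By (3.8), we can fix $L$, independent of $N$, so that this is negative for all $n\le N$.

*Step 4: the mapping $T$.* The points $v_n$ are distinct. Choose disjoint balls $U_n$ about them on which $\Delta(x^*,\cdot)>\Delta(x^*,t_n)$. Choose continuous functions $\psi_n:E_1\to[0,1]$ supported in $U_n$, with $\psi_n(v_n)=1$, and define

$$Tx=J^{-1}\Big(Jx^*+\sum_{n=1}^N\psi_n(x)(Jt_n-Jx^*)\Big).$$

Then $Tv_n=t_n$, and $Tx=x^*$ outside the balls. In particular, $Tx^*=x^*$. On $U_n$, convexity of $\Phi$ gives

$$\Delta(x^*,Tx)\le\psi_n(x)\Delta(x^*,t_n)<\Delta(x^*,x).$$

So $T$ is Bregman quasi-nonexpansive with $F(T)=\{x^*\}$. It is continuous and has relatively compact range, and hence it is Bregman relatively nonexpansive.

By induction, Algorithm 3.1 generates $x_2,\dots,x_{N+1}$. Along the way $\|e_n\|=\delta$, while $\rho\le3L+1$. □

**Remark 3.6.** The points $x_n$ in this proof do not depend on $\theta_n$. The lower bound therefore also covers every rule that computes $\theta_n\in[0,1]$ from $n$ and $x_0,\dots,x_n$.

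We record some consequences. For fixed $E_1$ and fixed parameters, let $W(N)$ be the supremum of $\min_{n\le N}R_n/\rho$ for Algorithm 3.1, taken over all problems (1.2) and starting points with $\rho>0$.

**Corollary 3.7.** *Let $E_1$ be infinite-dimensional.*

1. *We always have $W(N)\ge cN^{-1/(2p)}$.*
2. *If $E_1$ is $2$-uniformly smooth, and either $\theta_n\equiv0$ or $\Delta$ is quasi-symmetric, then $W(N)\asymp N^{-1/(2p)}$.*
3. *If $E_1=L^s$, $1<s<\infty$, and $p=\max\{s,2\}$, then for all $\theta_n\in[0,1]$,*
$$W(N)\asymp N^{-1/(2\max\{s,s'\})},\qquad s'=s/(s-1).$$

**Proof.** Parts (1) and (2) follow from Lemma 2.6 and the two theorems with $\sigma=2$. For (3), take $\sigma=\max\{2,s'\}$. The space $L^{s'}$ is $\sigma$-uniformly convex, and both $\ell_2$ and $\ell_{s'}$ are finitely representable in it. Lemma 2.5 applies, and $p\sigma=2\max\{s,s'\}$. □

Algorithm 3.2 retains the strong convergence for which hybrid methods are used.

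**Corollary 3.8.** *Suppose that $\theta_n\equiv0$ or that $\Delta$ is quasi-symmetric. If $T$ is Bregman relatively nonexpansive and $\inf_n r_n>0$, then Algorithm 3.2 converges strongly to $\hat x=\Pi_\Gamma x_1$.*

**Proof.** The set $\Gamma$ is closed and convex, as are $F(T)$ and $B^{-1}(0)$. By (3.2), (3.5) and Theorem 3.4, the sequences $x_n-w_n$, $w_n-v_n$, $v_n-Tv_n$ and $e_n$ tend to $0$. Let $\bar x$ be a weak cluster point of $\{x_n\}$. Then $\bar x\in C\cap F(T)$. Since $J_2e_n/r_n\in B(Aw_n-e_n)$ and $J_2e_n/r_n\to0$, maximal monotonicity gives $0\in BA\bar x$. So $\bar x\in\Gamma$.

The sequence $\Delta(x_n,x_1)$ is non-decreasing. By weak lower semicontinuity, its limit is at least $\Delta(\bar x,x_1)\ge\Delta(\hat x,x_1)$. As $\hat x\in H_n$, (2.1) gives

$$\Delta(\hat x,x_n)\le\Delta(\hat x,x_1)-\Delta(x_n,x_1)\to0. \qquad\square$$

## 4. Examples

The first example shows that Theorem 3.4(2) is sharp in $\ell_p^2$, where $\sigma=2$. Thus, for $p>2$, Algorithm 3.1 has a worse order than Algorithm 3.2 even for the classical SFP in the plane.

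**Example 4.1.** *Let $C=E_1=\ell_p^2$, $T=I$ and $x_0=x_1=0$. For every $N$ and all $\theta_n\in[0,1]$, there are $\beta\in(1,2)$ and a polyhedron $Q\subset E_2=\ell_\beta^3$ with the following property. For $Ax=(x,0)$, the point $(3,3)$ solves the SFP, $\|A\|\le2$, and Algorithm 3.1 satisfies*

$$\operatorname{dist}(Aw_n,Q)\ge cN^{-1/(2p-2)},\qquad1\le n\le N,$$

*where $c>0$ depends only on $p$ and $K$.*

**Proof.** Write $x=(t+y,t-y)$, and regard $t$ and $y$ as linear functionals. Let $\delta=c_1N^{-1/(2p-2)}$, with $c_1\in(0,1)$ small, and put

$$l_0=1-t,\qquad l_\pm=\delta(3-t)\pm y .$$

The constants in $O(\cdot)$ depend only on $p$ and $K$.

For an affine function $l$ with linear part $l'$ and $l(w_n)>0$, an *$l$-step* is a step of Algorithm 3.1 taken with

$$a_n=m_nl',\qquad m_n=\big(l(w_n)/(K\|l'\|^q)\big)^{p-1}.$$

It is unchanged if $l$ is multiplied by a positive number. By (2.1) and (2.3), it has

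$$C_n=\{u:l(u)\le l(w_n)-h_n\},\qquad h_n=\Delta(w_n,z_n)/m_n\in(0,l(w_n)].$$

Take an $l_0$-step first. This gives $x_2=(h_1,h_1)$, where $h_1\in(0,1]$ does not depend on $\delta$. For $n\ge2$, take an $l_{s_n}$-step, where $s_n=+1$ if $y(w_n)\ge0$ and $s_n=-1$ otherwise. We first analyse this process and then realize it by an SFP.

*Step 1: a single iteration.* We prove by induction that

$$|t(x_j)-h_1|\le h_1/4,\qquad|y(x_j)|\le3\delta\qquad(2\le j\le N), \tag{4.1}$$

and that $d_j=x_{j+1}-x_j$ satisfies $\langle Jx_j,d_j\rangle=0$. Assume (4.1) for $j\le n$, and the last identity for $j<n$. Below, $2\le j\le n$.

Any $d$ with $\langle Jx_j,d\rangle=0$ satisfies $|t(d)|=O(\delta)|y(d)|$. Hence $\|d_{j-1}\|=O(\delta)$ for $j\ge3$. Since $J$ is a smooth diffeomorphism of the open positive quadrant,

$$w_2=(1+\theta_2)^{q-1}x_2,\qquad w_j=x_j+\theta_jd_{j-1}+O(\|d_{j-1}\|^2)\quad(j\ge3).$$

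It follows that

$$h_1/2\le t(w_j)\le2,\qquad\delta\le l_{s_j}(w_j)=O(\delta). \tag{4.2}$$

Thus $m_j=O(\delta^{p-1})$, and smoothness gives $\Delta(w_j,z_j)=O(m_j^2)$. So $h_j\le h$ for some $h=O(\delta^{p-1})$ independent of $j$. Let

$$k_j=\max\{0,\ l_{s_j}(x_j)-l_{s_j}(w_j)+h_j\}=O(\delta).$$

If $k_j=0$, then $x_j\in C_j$ and $d_j=0$. Otherwise, let $x_j+d$ be the intersection of the boundary lines of $C_j$ and $H_j$. The functionals $Jx_j$ and $l'_{s_j}$ are uniformly independent. Hence $\|d\|=O(k_j)$ and

$$J(x_j+d)=\lambda_1Jx_j-\lambda_2l'_{s_j},\qquad\lambda_1=1+O(\delta)>0.$$

Pairing with $d$ gives $\lambda_2k_j=\langle J(x_j+d)-Jx_j,d\rangle\ge0$. Therefore $x_j+d=\Pi_{C_j\cap H_j}0$, that is, $d=d_j$. In both cases,

$$\langle Jx_j,d_j\rangle=0,\qquad l'_{s_j}(d_j)=-k_j,\qquad y(d_j)=-s_jk_j\big(1+O(\delta^2)\big),\qquad\|d_j\|=O(k_j).$$

If $k_j>0$, then $l_{s_j}(x_{j+1})=l_{s_j}(w_j)-h_j\ge0$, so $-3\delta\le s_jy(x_{j+1})\le s_jy(x_j)$. This proves the second inequality of (4.1) for $x_{n+1}$.

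*Step 2: inertia builds up no speed.* Let $j\ge3$. The expansion of $w_j$, together with $l'_{-s_{j-1}}(d_{j-1})\ge0$, gives

$$k_j\le h+O(k_{j-1}^2)+\begin{cases}k_{j-1},&s_j=s_{j-1},\\0,&s_j\ne s_{j-1}.\end{cases} \tag{4.3}$$

Since $s_jy(w_j)\ge0$, we also have

$$s_jy(x_{j+1})\ge-O(k_{j-1}+k_j). \tag{4.4}$$

Split $\{2,\dots,n\}$ into maximal runs on which $s_j$ is constant. Let $L_i$ and $P_i$ be the sum and the maximum of $k_j$ over the $i$th run. During a run, $y(x_j)$ is monotone, so $P_i\le L_i=O(\delta)$.

For $i\ge3$, put $M_i=\max\{P_{i-2},P_{i-1},P_i\}$. Applying (4.4) at the ends of runs $i-1$ and $i$ bounds the distance travelled during run $i$, and gives $L_i=O(M_i)$. By (4.3), the first $k_j$ of this run and all later increments are at most $h'=h+O(M_i^2)$. Summing $k_j^2-k_{j-1}^2\le h'(k_j+k_{j-1})$ within the run, we obtain, for small $\delta$,

$$P_i^2\le2h'L_i=O(hM_i+M_i^3)\le\tfrac16M_i^2+O(h^2).$$

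As $\sum_{i\ge3}M_i^2\le3\sum_iP_i^2$, it follows that $\sum_iP_i^2=O(\delta^2+Nh^2)$. Hence

$$\sum_jk_j^2\le\sum_iP_iL_i=O(\delta^2+Nh^2)=O(c_1^2).$$

Because $\langle Jx_j,d_j\rangle=0$,

$$0\le\|x_{n+1}\|^p-\|x_2\|^p=p\sum_{j=2}^n\Delta(x_{j+1},x_j)=O(c_1^2).$$

We also know that $t(x_{n+1})>0$ and $|y(x_{n+1})|\le3\delta$. So the first inequality of (4.1) holds for $x_{n+1}$ if $c_1$ is small. This closes the induction.

*Step 3: realization.* Put

$$\varphi_0=3(1+2\eta)\delta\, l_0,\qquad\varphi_+=(1+\eta)l_+,\qquad\varphi_-=l_-.$$

By (4.2), we can take $\eta>0$ so small that, at each $w_n$ with $n\le N$, the function $\varphi$ belonging to the chosen step is strictly the largest of the three. Its value there is at least $\delta$. In the standard coordinates, the linear parts of all three functions have coefficients of modulus less than $1$. Let

$$Q=\{(x,\omega)\in\mathbb R^2\times\mathbb R:\ \max\{\varphi_0(x),\varphi_+(x),\varphi_-(x)\}\le\omega\}.$$

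Then $A(3,3)\in Q$.

Put $\nu=(\varphi',-1)$ and $\beta'=\beta/(\beta-1)$. The point of the half-space $\{\varphi(x)\le\omega\}$ nearest to $Aw_n$ in $\ell^3_\beta$ is

$$Aw_n-\varphi(w_n)\,\|\nu\|_{\beta'}^{-\beta'}\big(|\nu_i|^{\beta'-1}\operatorname{sgn}\nu_i\big)_{i=1}^3 .$$

As $\beta\downarrow1$, it tends to $(w_n,\varphi(w_n))$, where the other two constraints are strict. So, for $\beta$ near $1$ and all $n\le N$, this point is $P_QAw_n$, and

$$\|e_n\|=\varphi(w_n)/\|\nu\|_{\beta'}\ge\delta/2.$$

Moreover, $J_2e_n=\chi\nu$ for some $\chi>0$. Then $A^*J_2e_n=\chi\varphi'$ and $\|e_n\|^p=\chi\varphi(w_n)$, so Algorithm 3.1 takes exactly the $\varphi$-step. It therefore generates the sequence analysed above. □

The second example shows that the exponent $p$ in Theorem 3.4(3) cannot be improved uniformly over the spaces $\ell_p^N$.

**Example 4.2.** Let $C=E_1=E_2=\ell_p^N$, $A=I$, $B=0$, $x_0=x_1=0$ and $x^*=N^{-1/p}(1,\dots,1)$. Let $T$ find the first coordinate at which $|x-x^*|$ is largest and replace it by $N^{-1/p}$. Since $\Delta$ is a sum over coordinates and $\|x-Tx\|=\|x-x^*\|_\infty$, the mapping $T$ is Bregman relatively nonexpansive with $F(T)=\{x^*\}$.

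In either algorithm $v_n=w_n$, and the inequalities defining $C_n$ and $H_n$ involve only coordinates that $T$ has already changed. The point $x_{n+1}$ has least norm in $C_n\cap H_n$, so it vanishes at all other coordinates. Thus $v_n$ has at most $n-1$ non-zero coordinates. It follows that $R_n\ge N^{-1/p}$ for $n\le N$, while $\rho=1$.

## 5. Conclusion

We determined the worst-case order of the algorithm of [14] in every infinite-dimensional $L^s$, $1<s<\infty$. Inertial parameters in $[0,1]$ do not change it. In these spaces, translating the half-space $C_n$ lowers the complexity exponent from $p\max\{2,s'\}$ to at most $p$.

Our examples depend on the number of iterations, and the mapping $T$ in Theorem 3.5 need not be nonexpansive in norm. We have not decided whether quasi-symmetry can be removed from Theorem 3.4 when inertia is present. Nor have we decided whether Theorem 3.4(2) is sharp when $\sigma>2$ or when $E_2$ is fixed.
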